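# Sharp Inversion Bias of Randomized Hadamard Sketches with Application to Averaged Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging independent sketches of a matrix $A\in\mathbb R^{n\times d}$ reduces the variance of the sketched inverse, but leaves its *inversion bias* untouched. For the subsampled randomized Hadamard transform (SRHT) with $m$ rows, Niu, Liao, Ling and Mahoney showed that a scalar correction gives bias $\tilde O((d/m)^{3/2}+\sqrt d/m)$, conditionally on a high-probability event. We determine how far this can be improved, for $n$ a power of two and $m\le n/2$. When $m\gtrsim(d+\log n)\log(dm)$, the smallest worst-case bias of *any* function of the sketched Gram matrix is $\Theta(d^2/m^2+1/m)$. The first term comes from additive structure in the leverage scores. We then replace the random signs by random signed permutations and apply the transform $r$ times. When $m\gtrsim d(r\log n)^6$ and rows are sampled with replacement, the optimal bias for estimating $(A^\top A)^{-1}$ becomes $(1+O(d/m))\,(2/n)^{r-1}/m$. Thus one permutation removes the $d^2/m^2$ barrier, and every further round divides the bias by $n/2$. These results determine the limiting rate of averaged Newton sketches for least squares.

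## 1 Introduction

Sketching replaces a tall matrix $A\in\mathbb R^{n\times d}$ by a short random matrix $\tilde A\in\mathbb R^{m\times d}$ with $\mathbb E[\tilde A^\top\tilde A]=A^\top A$. In second-order optimization and in statistics, the quantity actually used is the inverse $(\tilde A^\top\tilde A)^{-1}$, and this inverse is biased. When many machines average their estimates, the bias is the error that remains.

For Gaussian sketches a scalar factor removes the bias exactly, but such sketches are expensive to apply. The standard fast alternative is the SRHT [1], which costs $O(nd\log n)$ operations and needs no information about $A$.

Dereziński et al. [4] proved an $\Omega(d/m)$ lower bound on the bias of rescaled approximate leverage score sampling, and conjectured a similar bound for the SRHT. Niu et al. [15, Corollary 3.7] then showed that the SRHT does better than $d/m$: its bias is $\tilde O((d/m)^{3/2}+\sqrt d/m)$. This left open whether the SRHT has a barrier at any power of $d/m$, and whether a more elaborate correction could help.

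### 1.1 Our Contributions

Throughout, $n$ is a power of two, $2\le m\le n/2$, and bias is measured conditionally on a high-probability event.

1. **The exact order for the SRHT.** For $m\gtrsim(d+\log n)\log(dm)$, we give an explicit formula for the leading input-dependent part of the bias (Theorem 3.1). It improves the bound of [15] to $O(d^2/m^2+1/m)$, also with a regularizer (Corollary 3.2). No function of $\tilde A^\top\tilde A$ does better in the worst case (Theorem 3.6). This proves the SRHT conjecture of [4] with the exponent corrected to two.

2. **The exact law for permuted transforms.** For $r$ rounds with signed permutations, $m\gtrsim d(r\log n)^6$ and no regularizer, the optimal bias is of order $(2/n)^{r-1}/m$, and we identify the leading constant (Theorems 3.3 and 3.6). In particular, an oblivious sketch attains bias $\epsilon$ with $O(d\log^6(n/\epsilon))$ rows and $O(nd\log(n/\epsilon))$ operations, whenever this row count is at most $n/2$ (Corollary 3.4).

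3. **Averaged Newton methods.** In the same regimes, we determine up to constants the best worst-case rate of constant-step averaged Newton sketches for least squares, as the number of machines grows (Theorem 4.1).

### 1.2 Related Work

**Inversion bias.** Sub-gaussian and leverage-sparsified (LESS) sketches have bias $O(\sqrt d/m)$ [4], and sparser variants are studied in [8]. The analysis of [15] was extended to least squares in [16]. All of these bounds require a sketch size polynomial in $1/\epsilon$. Volume sampling is exactly unbiased [5], but it is not oblivious.

Shrinkage corrections such as [24] act on the sketched Gram matrix. Our lower bounds cover every correction computed from that matrix and the regularizer alone. They do not cover extrapolation across sketches of different sizes [12], which uses more information.

**Hadamard sketches.** Coordinate subspaces indexed by a subgroup are the classical hard inputs for the SRHT as an embedding [19], and our $d^2/m^2$ example builds on them. Dobriban and Liu [6] and Lacotte et al. [11] study the permuted SRHT. Using the asymptotic freeness theorem of [2], they show that normalized traces of its inverse have the same limits as for a Haar sketch. We compare the two sketches in spectral norm at finite size, and find the exact order of the difference. Two-round transforms with signed permutations are used in [21]. Embedding properties of repeated Hadamard transforms are studied in [23].

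**Moment methods.** The idea that alternating random diagonal matrices with a Fourier transform approximates Haar moments comes from the theory of unitary designs [14, 7]. Those works bound the full moment operator in operator norm. We use a weighted norm adapted to $d$-dimensional inputs, which gives the exact rate from the first round on.

Two of our tools are borrowed. Lemma A.1 is a version of operator factorization arguments of Buchholz [3] and Mingo and Speicher [13]. Proposition 3.5 adapts the Hunt–Stein invariance argument, with the triangular group used as in James and Stein [10].

### 1.3 Notations and Organization of the Paper

We write $\|\cdot\|$ for the Euclidean and spectral norms. In a matrix identity, $O(a)$ denotes a matrix of spectral norm $O(a)$. We write $\mathbb E_\zeta$ for expectation conditional on an event $\zeta$, and $c_0$ for a sufficiently large constant. No constant depends on $n,m,d,r$ or the input.

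Section 2 defines the sketches. Section 3 states the main results, Section 4 gives the application, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries on Hadamard Sketches

Let $n=2^p$ and index rows by $\mathbb F_2^p$. Put $\chi_i(j)=(-1)^{i\cdot j}$, and let $W_{ij}=\chi_i(j)/\sqrt n$ be the orthogonal Walsh–Hadamard matrix.

**Definition 2.1 (Sketches).** Let $S\in\mathbb R^{m\times n}$ have rows $\sqrt{n/m}\,e_{i_s}^\top$, where $i_1,\dots,i_m$ are drawn uniformly, with or without replacement. Set $\tilde A=SRA$, with $R$ independent of $S$ and chosen as follows.

- **SRHT:** $R=WD$, where $D$ is diagonal with independent uniform signs.
- **$r$-round permuted SRHT:** $R=W\Pi_r\cdots W\Pi_1$, where the $\Pi_s$ are independent uniform signed permutation matrices.
- **Haar sketch:** $R$ is a uniformly random orthogonal matrix.

The sampling mode enters our formulas through
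$$t=\frac1m\quad\text{(with replacement)},\qquad t=\frac{n-m}{m(n-1)}\quad\text{(without replacement)}.$$
In both cases $1/(2m)\le t\le1/m$.

Let $A$ have rank $d$ and let $C\succeq0$ be a regularizer. Put
$$H=A^\top A+C,\qquad U=AH^{-1/2},\qquad \ell_j=\|U^\top e_j\|^2,\qquad d_{\rm eff}=\sum_j\ell_j,\qquad\theta=\frac{d_{\rm eff}}m .$$
The $\ell_j$ are the leverage scores. We assume $d_{\rm eff}\ge1$. If $C=0$, then $U^\top U=I$ and $d_{\rm eff}=d$.

The normalized sketch is
$$X=H^{-1/2}(\tilde A^\top\tilde A+C)H^{-1/2}=I+\Delta,\qquad \Delta=U^\top R^\top(S^\top S-I)RU .$$
Our object of study is
$$\Phi=\mathbb E_\zeta[X^{-1}],\qquad\zeta=\{\|\Delta\|\le1/2\}.$$
We write $\Phi_{\rm SRHT}$, $\Phi_r$ and $\Phi_{\rm Haar}$ for the three sketches, always compared under the same sampling mode.

**Definition 2.2 (Unbiased estimator [4, 15]).** Fix a constant $\kappa\ge4$, on which other constants may depend. A random matrix $Q\succeq0$ is an $(\epsilon,\delta)$-unbiased estimator of $H^{-1}$ if there is an event $\mathcal G$ of probability at least $1-\delta$ such that $Q\preceq\kappa H^{-1}$ on $\mathcal G$ and
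$$(1+\epsilon)^{-1}H^{-1}\preceq\mathbb E_{\mathcal G}[Q]\preceq(1+\epsilon)H^{-1}.$$

The following standard estimate is proved in Appendix A.

**Lemma 2.3 (Subspace embedding).** For all three sketches and $\delta\in(0,1/2)$, we have $\Pr(\zeta^c)\le\delta$ once $m$ exceeds a constant multiple of $(d_{\rm eff}+\log(n/\delta))\log(2d/\delta)$.

When $C=0$, rotation invariance makes $\Phi_{\rm Haar}$ a multiple of the identity, so a scalar removes its bias. We therefore measure the fast sketches against the Haar sketch.

## 3 Sharp Analysis of Inversion Bias for Hadamard Sketches

Define the triple convolution of the leverage scores by
$$(\ell*\ell*\ell)_j=\sum_{a+b+c=j}\ell_a\ell_b\ell_c ,$$
where addition is in $\mathbb F_2^p$.

**Theorem 3.1 (Inversion bias of the SRHT).** Suppose that
$$c_0(d_{\rm eff}+\log n)\log(dm)\le m\le n/2.\tag{1}$$
Then $\Pr(\zeta^c)\le m^{-6}$, and
$$\Phi_{\rm SRHT}=\Phi_{\rm Haar}+U^\top\operatorname{diag}\big(t^2\,\ell*\ell*\ell-2t\,\ell\big)\,U+O\big(\sqrt\theta\,(\theta^2+1/m)\big).$$

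*Heuristic derivation.* The transform nearly equalizes the lengths of the rows, but it does not make them nearly orthogonal. The mean inner product of rows $i$ and $i'$ is proportional to the Fourier coefficient of $\ell$ at $i+i'$. In the expansion of $X^{-1}$, the term that alternates twice between two sampled rows contains the cube of this inner product. Fourier inversion turns the cube into a triple convolution. The proof is in Appendix B.

The bias therefore depends on the *order* of the rows of $A$. If $A$ consists of $d$ coordinate vectors indexed by a subgroup, then $\ell*\ell*\ell=d^2$ on that subgroup. For $d$ generic coordinates in a large space, it is only $O(d)$.

**Corollary 3.2 (Improved scalar debiasing).** Assume (1) and let $\gamma=1/(1-t\,d_{\rm eff})$. For the SRHT, $(\gamma\tilde A^\top\tilde A+C)^{-1}$ is an $(\epsilon,m^{-6})$-unbiased estimator of $H^{-1}$ with
$$\epsilon=O\big(d_{\rm eff}^2/m^2+1/m\big).$$

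With replacement, $\gamma=m/(m-d_{\rm eff})$, so this is the estimator of [15]. We next show what a permutation changes.

**Theorem 3.3 (Inversion bias of the permuted SRHT).** Let $r\ge1$ and suppose that
$$c_0\,d_{\rm eff}\,(r\log n)^6\le m\le n/2.\tag{2}$$
Then $\Pr(\zeta^c)\le n^{-r-2}$, and
$$\Phi_r=\Phi_{\rm Haar}-2t\Big(-\frac2n\Big)^{r-1}\Big[U^\top\operatorname{diag}(\ell)\,U+O(\theta)\Big].$$

*Heuristic derivation.* Every moment of $\Delta$ is a sum over partitions of indices into blocks of even size. Pairings are rotation invariant, so they contribute the same amount as for the Haar sketch. The simplest other partition has one block of size four, and each round multiplies its coefficient by $-2/n$. The main work, carried out in Appendix C, is to show that all remaining partitions decay at least this fast, uniformly in the dimension.

**Corollary 3.4 (High-precision debiasing).** Assume (2), $C=0$ and sampling without replacement. Let
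$$\gamma_*=\frac{m(n-d-1)}{n(m-d-1)}.$$
For the $r$-round permuted SRHT, $(\gamma_*\tilde A^\top\tilde A)^{-1}$ is a $\big(\tfrac3m(2/n)^{r-1},\,n^{-r-2}\big)$-unbiased estimator of $(A^\top A)^{-1}$.

Each round costs $O(nd\log n)$ operations, and $r=O(1+\log(1/\epsilon)/\log n)$ rounds give bias $\epsilon$.

We now turn to lower bounds. The next result reduces arbitrary corrections to scalar ones. For $U$ with orthonormal columns, let $\varphi(U)$ be the $(d,d)$ entry of $\Phi$ for the input $A=U$ with no regularizer.

**Proposition 3.5 (Reduction to scalar debiasing).** Consider the SRHT or the permuted SRHT, and fix $C\succeq0$. Let $f$ be any function such that $f(\tilde A^\top\tilde A)$ is an $(\epsilon,\delta)$-unbiased estimator of $(A^\top A+C)^{-1}$ for every $A$ of rank $d$. Let $U_1,U_2$ have orthonormal columns, with $\Pr(\zeta^c)\le\delta_0$ for both, and suppose $\delta,\delta_0\le1/2$. Then
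$$\epsilon+O(\delta+\delta_0)\ \ge\ \frac{|\varphi(U_1)-\varphi(U_2)|}{\varphi(U_1)+\varphi(U_2)} .$$

Let $\epsilon_\star(\delta)$ be the infimum of those $\epsilon$ for which some function $f$ makes $f(\tilde A^\top\tilde A)$ an $(\epsilon,\delta)$-unbiased estimator of $(A^\top A)^{-1}$ for every $A$ of rank $d$. The function may depend on $n,m,d$ and the type of sketch.

**Theorem 3.6 (Optimal inversion bias).** Let $C=0$.

1. For the SRHT under (1),
$$\epsilon_\star(m^{-3})=\Theta\Big(\frac{d^2}{m^2}+\frac1m\Big).$$
If $d$ is a power of two, then $\epsilon_\star(m^{-3})=\big(1+O(\sqrt{d/m})\big)\big(\tfrac12d^2t^2+t\big)$.

2. For the $r$-round permuted SRHT under (2),
$$\epsilon_\star(n^{-r-2})=\big(1+O(d/m)\big)\;t\,\Big(\frac2n\Big)^{r-1}.$$

In both cases a scalar multiple of $(\tilde A^\top\tilde A)^{-1}$ attains the upper bound.

**Remark 3.7 (Size of the gap).** Take $n=\operatorname{poly}(d)$ and $m=d\operatorname{polylog}(d)$ satisfying (2). The optimal bias of the SRHT is then $1/\operatorname{polylog}(d)$. A single random permutation of the rows reduces it to $\tilde\Theta(1/d)$, and a second round reduces it to $\tilde\Theta(1/(dn))$.

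**Remark 3.8 (Regularization).** By Proposition 3.5, both lower bounds also hold for every fixed $C\succeq0$, in the worst case over $A$. We claim the upper bound of part 2 only for $C=0$, since otherwise $\Phi_{\rm Haar}$ need not be a multiple of the identity.

## 4 Application to Averaged Newton Methods

Consider $F(\beta)=\frac12\|A\beta-y\|^2$, with minimizer $\beta^*$. At each step, $q$ machines draw fresh independent sketches and average their Newton directions:
$$\beta_{s+1}=\beta_s-\frac\mu q\sum_{i=1}^q(\tilde A_{s,i}^\top\tilde A_{s,i})^{-1}\nabla F(\beta_s).$$
Expectations below are conditional on $\zeta$ holding for all $qN$ sketches used in $N$ steps. This event has probability at least $1-qN\Pr(\zeta^c)$.

**Theorem 4.1 (Limits of averaging).** Let $\mathcal B=d^2/m^2+1/m$ for the SRHT under (1), and $\mathcal B=(2/n)^{r-1}/m$ for the $r$-round permuted SRHT under (2). For $\beta_0\ne\beta^*$, define
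$$\mathcal R_N=\left(\frac{\mathbb E\|A(\beta_N-\beta^*)\|^2}{\|A(\beta_0-\beta^*)\|^2}\right)^{1/N}.$$

1. There is a step size $\mu$, independent of the input, such that $\mathcal R_N=O\big(\mathcal B^2+d/(mq)\big)$ for every input.
2. For every $\mu\in\mathbb R$ there are $A$ and $\beta_0$ such that $\mathcal R_N=\Omega(\mathcal B^2)$ for all $q$ and $N$.

With the SRHT, the worst-case rate $O(d/(mq))$ is therefore available up to $q\asymp\min\{(m/d)^3,md\}$ machines, and no further. With $r$ permuted rounds, the limit is $q\asymp md\,(n/2)^{2r-2}$.

## 5 Conclusions and Perspectives

In the stated ranges of $m$, the optimal inversion bias is of order $d^2/m^2+1/m$ for the SRHT and $(2/n)^{r-1}/m$ for $r$ permuted rounds. In both cases scalar debiasing is optimal among functions of the sketched Gram matrix.

Two questions remain. We do not know whether the factor $(r\log n)^6$ in (2) can be replaced by a single logarithm or a constant. We also do not know the rate for repeated rounds without permutations, for which $(d^2/m^2+1/m)\,n^{-(r-1)}$ is a natural guess at fixed $r$.

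---

# Supplementary Material

We abbreviate $\bar d=d_{\rm eff}$, $G=U^\top U$ and $P=UU^\top$. Both matrices are p.s.d. contractions with trace $\bar d$. Throughout, $u$ is a unit vector and $v=Uu$. Since $\Phi$ and $\mathbb E\Delta^k$ are symmetric, it suffices to estimate their quadratic forms in $u$.

## A Useful Lemmas

For set partitions, $|\sigma|$ is the number of blocks, $\sigma\le\tau$ means that $\sigma$ refines $\tau$, and $\vee$ is the join. The *kernel* of a tuple is the partition of its positions into classes of equal entries. We write $(n)_b=n(n-1)\cdots(n-b+1)$.

We use three standard properties of the Möbius function of the partition lattice:
$$\mathbf 1[\ker j=\sigma]=\sum_{\tau\ge\sigma}\operatorname{Mob}(\sigma,\tau)\,\mathbf 1[\ker j\ge\tau],\qquad\sum_{\tau\ge\sigma}|\operatorname{Mob}(\sigma,\tau)|=|\sigma|!,$$
and $\sum_{\sigma:\,\pi\le\sigma\le\tau}\operatorname{Mob}(\sigma,\tau)=0$ whenever $\pi\ne\tau$.

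**Lemma A.1 (Products with repeated indices).** Let $\omega$ be a partition of $[k]$, let $M_0,\dots,M_k$ be contractions, and let $(y_i)$ be $n$ vectors. Then
$$\Big\|\sum_{\ker i\ge\omega}M_0\,y_{i_1}y_{i_1}^\top M_1\cdots y_{i_k}y_{i_k}^\top M_k\Big\|\le\prod_{B\in\omega}\Big\|\sum_i\|y_i\|^{2|B|-2}y_iy_i^\top\Big\|.$$

*Proof.* Singleton blocks can be summed in place. Let $Q_i$ be the orthogonal projection onto the span of $y_i$. For each block of size $b\ge2$, add a tensor factor $\mathbb R^n$, and make the following replacements:

- its first position becomes $Z=\sum_i\|y_i\|^bQ_i\otimes e_0e_i^\top$;
- each intermediate position becomes the contraction $\sum_iQ_i\otimes e_ie_i^\top$;
- its last position becomes $Z^\top$.

Each operator acts as the identity on the other added factors. The sum in the statement is the compression of the resulting product to $e_0$ in every added factor. Finally, $\|Z\|^2=\|\sum_i\|y_i\|^{2b}Q_i\|$. ∎

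**Lemma A.2 (Sampling moments).** Put $Y_i=ne_ie_i^\top-I$ and $\Xi=S^\top S-I=\frac1m\sum_sY_{i_s}$. Let $\mathbb E_\omega$ denote the average over tuples $i$ that are constant on the blocks of $\omega$. For $k\le m$,
$$\mathbb E\,\Xi^{\otimes k}=\sum_\omega b_\omega\,\mathbb E_\omega[Y_{i_1}\otimes\cdots\otimes Y_{i_k}],\qquad\sum_\omega m^{k-|\omega|}|b_\omega|\le k^k,$$
where $\omega$ ranges over the partitions of $[k]$ without singletons. For $k=2$ we have $b_\omega=t$. For the three pairings of $[4]$ we have $b_\omega=t^2+O(m^{-3})$.

*Proof.* Expand the tensor power and group the terms by the kernel of the draw numbers. With replacement, this gives $b_\omega=(m)_{|\omega|}/m^k$. Without replacement, Möbius inversion gives
$$b_\omega=\frac{n^{|\omega|}}{m^k}\sum_{\omega'\le\omega}\operatorname{Mob}(\omega',\omega)f_{|\omega'|},\qquad f_b=\frac{(m)_b}{(n)_b}.$$
Partitions with a singleton contribute zero, because $\sum_iY_i=0$.

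Since $f_{|\omega'|}\le(m/n)^{|\omega|}$, the weighted sum of coefficients is at most $\sum_{\omega'}|\omega'|!\le k^k$ in both modes. Without replacement, the two special coefficients are $n(f_1-f_2)/m^2=t$ and
$$n^2(f_2-2f_3+f_4)/m^4=(1-m/n)^2/m^2+O(m^{-3})=t^2+O(m^{-3}).$$
With replacement they are $1/m$ and $(m-1)/m^3$. ∎

**Lemma A.3 (Haar averages).**

(a) Let $O$ be Haar distributed, let $v'=Ov$, and let $\ell'_j$ be the squared row norms of $OU$. Then
$$\mathbb E\sum_jv_j'^2\ell'_j=O(\bar d/n),\qquad\mathbb E\sum_jv_j'^2(\ell'*\ell'*\ell')_j=O(\bar d^3/n).$$

(b) If $C=0$, then $\Phi_{\rm Haar}=\phi I$ for a scalar $\phi$ independent of $A$. If moreover sampling is without replacement, $m\ge2d+6$ and $\Pr(\zeta)\ge1/2$, then $\phi=\gamma_*+O(\Pr(\zeta^c)^{1/2})$.

*Proof.* (a) A squared coordinate of a uniform unit vector has $L^4$ norm $O(1/n)$. Hence $\|v_j'^2\|_{L^4}=O(1/n)$. Summing over the columns of $U$ gives $\|\ell'_j\|_{L^4}=O(\bar d/n)$. Apply Hölder's inequality to the $n$ terms of the first sum and the $n^3$ terms of the second.

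(b) The matrix $RU$ is a uniform orthonormal frame. Its law does not depend on $U$ and is invariant under right rotations, which proves the first claim.

For the second, realize the frame by Gram–Schmidt orthogonalization of a Gaussian matrix. Regress the last Gaussian column on the others, once using all $n$ rows and once using the $m$ sampled rows. Then $(X^{-1})_{dd}$ is $m/n$ times the ratio of the two residual sums of squares. The residual spaces are nested, so
$$(X^{-1})_{dd}\overset{\rm law}=\frac mn\Big(1+\frac{\chi^2_{n-m}}{\chi^2_{m-d+1}}\Big)$$
with independent chi-squared variables. This has mean $\gamma_*$ and second moment $O(1)$. Cauchy–Schwarz bounds the effect of conditioning on $\zeta$. ∎

**Proof of Lemma 2.3.** In all three cases, $R$ has the law of $WDO$ for an independent orthogonal matrix $O$. Conditioning on $O$ reduces the claim to the SRHT.

Put $x_i=U^\top D\chi_i$. For every $D$,
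$$\frac1n\sum_ix_ix_i^\top=G,\qquad\Delta=\frac1m\sum_s(x_{i_s}x_{i_s}^\top-G).\tag{3}$$
For a uniform sign vector $\varepsilon$, the Hanson–Wright inequality [22] states that
$$\Pr(|\varepsilon^\top P\varepsilon-\operatorname{tr}P|>s)\le2\exp\big(-c\min\{s^2/\|P\|_F^2,\ s/\|P\|\}\big).$$
Thus $\max_i\|x_i\|^2\le L$ with probability at least $1-\delta/2$, for some $1\le L=O(\bar d+\log(n/\delta))$.

Given such a $D$, the matrices $x_ix_i^\top-G$ are centered, have norm at most $L$, and have mean square of norm at most $L$. For such summands, the matrix Bernstein inequality [20] gives $\Pr(\|\Delta\|>1/2\mid D)\le2d\,e^{-m/(10L)}$. The same bound holds without replacement [9]. ∎

## B Proofs of Theorem 3.1 and Corollary 3.2

### B.1 Detailed Proof of Theorem 3.1

Lemma 2.3 gives $\Pr(\zeta^c)\le m^{-6}$.

Let $x=x_i$ and $y=x_{i'}$ for independent uniform indices $i,i'$. Put $\hat\ell=\sum_j\ell_j\chi_{i+i'}(j)$. By Parseval's identity,
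$$\mathbb E\,\hat\ell^{\,2}=\sum_j\ell_j^2\le\bar d.\tag{4}$$

A polynomial $g$ of degree at most two in independent signs satisfies $\|g\|_{L^s}\le(s-1)\|g\|_{L^2}$ for $s\ge2$ [17, Theorem 9.21]. Also, $\operatorname{Var}(\varepsilon^\top M\varepsilon)\le2\|M\|_F^2$. Therefore, conditionally on $i,i'$ and in every fixed $L^s$ norm,
$$\|x\|^2-\bar d,\quad x^\top Gx-\operatorname{tr}G^2,\quad\langle x,y\rangle-\hat\ell\quad\text{are }O(\sqrt{\bar d}),\qquad u^\top x=O(1).\tag{5}$$

**Step 1: moments of bounded order.** For a fixed integer $b\ge1$, let $N_b=\frac1n\sum_i\|x_i\|^{2b-2}x_ix_i^\top$. By (3),
$$\|N_b\|\le(2\bar d)^{b-1}+\frac1n\sum_i\|x_i\|^{2b}\,\mathbf 1[\|x_i\|^2>2\bar d].$$
With $\xi_i=\|x_i\|^2-\bar d$, the $i$-th summand is at most $(2\xi_i^2/\bar d)^b$. By (5), this is $O(1)$ in every fixed $L^s$. Hence $\|N_b\|=O(\bar d^{\,b-1})$ in every fixed $L^s$.

By Lemma A.2,
$$\mathbb E\Delta^k=\sum_\omega b_\omega\,\mathbb E_D\,\mathbb E_\omega\prod_{a=1}^k(x_{i_a}x_{i_a}^\top-G).\tag{6}$$
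Expand the product, apply Lemma A.1 given $D$, and then use Hölder's inequality. For $k\le10$, the term containing no factor $G$ is $O(\bar d^{\,k-|\omega|})$. Every other term is $O(\bar d^{\,k-|\omega|-1})$, because $\omega$ has no singletons.

Thus $\omega$ contributes $O(\theta^{k-|\omega|})$ to (6), and $\mathbb E\Delta^k=O(\theta^{\lceil k/2\rceil})$.

**Step 2: truncation.** On $\zeta$,
$$X^{-1}=\sum_{k=0}^5(-\Delta)^k+\Delta^3X^{-1}\Delta^3,\qquad0\preceq\Delta^3X^{-1}\Delta^3\preceq2\Delta^6.$$
For $k\le5$, Cauchy–Schwarz gives $\|\mathbb E[\Delta^k\mathbf 1_{\zeta^c}]\|\le\|\mathbb E\Delta^{2k}\|^{1/2}m^{-3}$. Therefore
$$\Phi_{\rm SRHT}=\sum_{k=0}^5(-1)^k\,\mathbb E\Delta^k+O(\theta^3).$$
Only partitions with $k-|\omega|\le2$ matter. These are the single block for $k=2$, the single block for $k=3$, and the three pairings for $k=4$.

**Step 3: the remaining terms.** The identity $\mathbb E[(\varepsilon^\top P\varepsilon)\varepsilon\varepsilon^\top]=\bar dI+2P-2\operatorname{diag}(\ell)$ gives
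$$\mathbb E\Delta^2=t\big(\bar dG+G^2-2U^\top\operatorname{diag}(\ell)U\big).\tag{7}$$
In the other four terms, Step 1 lets us drop the centering at a total cost of $O(\bar d/m^2)$. Their quadratic forms are
$$\begin{aligned}
\mathbb E\,\|x\|^4(u^\top x)^2&=\bar d^2\,u^\top Gu+O(\bar d^{3/2}),\\
\mathbb E\,\|x\|^2\|y\|^2\langle x,y\rangle(u^\top x)(u^\top y)&=\bar d^2\,u^\top G^2u+O(\bar d^{3/2}),\\
\mathbb E\,\|y\|^2\langle x,y\rangle^2(u^\top x)^2&=\bar d\operatorname{tr}(G^2)\,u^\top Gu+O(\bar d^{3/2}),\\
\mathbb E\,\langle x,y\rangle^3(u^\top x)(u^\top y)&=\textstyle\sum_jv_j^2(\ell*\ell*\ell)_j+O(\bar d^{3/2}).
\end{aligned}$$
We justify them in order.

- The first follows directly from (5).
- For the second, write $\|x\|^2\|y\|^2=\bar d^2+\bar d\xi_i+\bar d\xi_{i'}+\xi_i\xi_{i'}$. By (3), the constant gives the main term. Averaging over $i'$ first, the term $\bar d\xi_i$ gives $\bar d\,\mathbb E[\xi_i(u^\top x)(x^\top Gu)]=O(\bar d^{3/2})$, and $\bar d\xi_{i'}$ is symmetric. The last term gives $O(\bar d)\,\mathbb E(|\hat\ell|+\sqrt{\bar d})=O(\bar d^{3/2})$ by (4) and (5).
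- For the third, replacing $\|y\|^2$ by $\bar d$ costs $O(\sqrt{\bar d})\,\mathbb E(\hat\ell^2+\bar d)=O(\bar d^{3/2})$. Averaging over $i'$ then turns $\langle x,y\rangle^2$ into $x^\top Gx$, and (5) applies.
- For the fourth, replacing $\langle x,y\rangle^3$ by $\hat\ell^{\,3}$ again costs $O(\sqrt{\bar d})\,\mathbb E(\hat\ell^2+\bar d)$. We have $\mathbb E_D[(u^\top x)(u^\top y)]=\sum_jv_j^2\chi_{i+i'}(j)$. Orthogonality of characters gives $\mathbb E[\hat\ell^{\,3}\chi_{i+i'}(j)]=(\ell*\ell*\ell)_j$.

Inserting the coefficients from Lemma A.2 yields
$$\Phi_{\rm SRHT}=\Psi(G)+U^\top\operatorname{diag}(t^2\ell*\ell*\ell-2t\ell)U+O\big(\bar d^{3/2}/m^2+\theta^3\big),\tag{8}$$
where
$$\Psi(G)=I+t(\bar dG+G^2)-b_{\{123\}}\bar d^2G+t^2\big(\bar d^2G^2+\bar d\operatorname{tr}(G^2)G\big).$$

**Step 4: comparison with the Haar sketch.** Replace $U$ by $OU$ in (8), with $O$ Haar distributed, and average over $O$. The left side becomes $\Phi_{\rm Haar}+O(m^{-6})$, and $\Psi(G)$ is unchanged. By Lemma A.3(a) and $n\ge m$, the middle term is absorbed into the error. Thus
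$$\Phi_{\rm Haar}=\Psi(G)+O\big(\bar d^{3/2}/m^2+\theta^3\big).$$
Finally, $\bar d^{3/2}/m^2=\sqrt\theta\cdot\theta/\sqrt m\le\sqrt\theta\,(\theta^2+1/m)$. This proves Theorem 3.1. ∎

Since $0\le\ell_j\le1$ and $0\le(\ell*\ell*\ell)_j\le\bar d^2$, we have also shown that
$$\Phi_{\rm SRHT},\ \Phi_{\rm Haar}=I+t\bar dG+O(\theta^2+1/m).\tag{9}$$

### B.2 Proof of Corollary 3.2

Change coordinates so that $H=I$ and $A^\top A=G$. We apply (9) to the input $\sqrt\gamma A$, whose effective dimension lies in $[\bar d,\gamma\bar d]$. Its regularized Gram matrix is
$$H_\gamma=I+(\gamma-1)G=I+t\bar dG+O(\theta^2),$$
and its normalized Gram matrix is $G+O(\theta)$. On the corresponding event $\zeta$, we obtain
$$\mathbb E_\zeta[(\gamma\tilde A^\top\tilde A+C)^{-1}]=H_\gamma^{-1/2}\big(I+t\bar dG+O(\theta^2+1/m)\big)H_\gamma^{-1/2}=I+O(\theta^2+1/m).$$
On the same event, the estimator is at most $2H_\gamma^{-1}\preceq2I$. ∎

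## C Proofs of Theorem 3.3 and Corollary 3.4

### C.1 Moments as Sums over Partitions

A partition of $[2k]$ is *even* if all its blocks have even size. For such a partition $\pi$, define the tensor $1_\pi(j)=\mathbf 1[\ker j\ge\pi]$ on $j\in(\mathbb F_2^p)^{2k}$. If $\pi$ is a pairing, then $O^{\otimes2k}1_\pi=1_\pi$ for every orthogonal $O$.

Put
$$\mathcal M=\mathbb E\,(\Pi^\top W)^{\otimes2k},\qquad\mathcal T(j)=v_{j_1}P_{j_2j_3}P_{j_4j_5}\cdots P_{j_{2k-2}j_{2k-1}}v_{j_{2k}}.$$
For the $r$-round sketch, independence of the rounds gives
$$u^\top\mathbb E[\Delta^k]\,u=\big\langle\mathcal M^r\,\mathbb E\,\Xi^{\otimes k},\ \mathcal T\big\rangle.\tag{10}$$

For a pairing $\alpha$, let $\Gamma(\pi,\alpha)$ be the multigraph whose vertices are the blocks of $\pi$, whose edges are the pairs of $\alpha$, and whose half-edges are the points of $[2k]$. All its degrees are even, and it has $|\pi\vee\alpha|$ components.

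**Lemma C.1.** For $\alpha=\{\{2,3\},\{4,5\},\dots,\{2k,1\}\}$ and every even partition $\pi$,
$$|\langle1_\pi,\mathcal T\rangle|\le\bar d^{\,|\pi\vee\alpha|-1}.$$

*Proof.* The edge $\{2k,1\}$ carries the matrix $vv^\top$, and every other edge carries $P$. The sum factors over the components of $\Gamma(\pi,\alpha)$.

In each component, follow an Euler tour starting with a chosen edge, and let $M$ be the matrix on that edge. The component's factor is $\operatorname{tr}(MZ)$, where $\|Z\|\le1$ by Lemma A.1 with $y_i=e_i$. Its absolute value is therefore at most $\operatorname{tr}M$. Choose $M=vv^\top$ in the component containing that edge, and $M=P$ in the others. ∎

### C.2 Contraction in One Round

The following lemma is the main step.

**Lemma C.2.** Let $\alpha$ be any pairing of $[2k]$, let $\pi$ be an even partition with $\nu=k-|\pi|\ge1$, and let $n\ge k^2$. There is an expansion $\mathcal M1_\pi=\sum_\tau M_\tau1_\tau$ over even partitions such that
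$$\sum_{\tau\text{ not a pairing}}|M_\tau|\,\bar d^{\,|\tau\vee\alpha|}\le\frac2n\Big(\frac{4^6k^4\bar d}n\Big)^{\nu-1}\bar d^{\,|\pi\vee\alpha|}.$$

*Proof.* **Step 1: removing pairs.** A block $\{a,a'\}$ of $\pi$ is a tensor factor fixed by every orthogonal matrix. We can remove it, expand the rest, and put it back into each $\tau$.

If $\{a,a'\}\in\alpha$, delete it from $\alpha$ too. This lowers both $|\pi\vee\alpha|$ and $|\tau\vee\alpha|$ by one. Otherwise, replace the pairs $\{a,b\},\{a',b'\}\in\alpha$ by $\{b,b'\}$, which changes neither count. In both cases $\nu$ is unchanged. We may thus assume that all blocks of $\pi$ have size at least four, so that $k\le2\nu$.

Orthogonality of characters gives
$$W^{\otimes2k}1_\pi(j)=n^{-\nu}\,\mathbf 1\Big[\sum_{a\in B}j_a=0\text{ for all }B\in\pi\Big].\tag{11}$$
Averaging over the signs kills every tuple whose kernel is not even.

If $\nu=1$, then $\pi$ is a single block of size four. Every 4-tuple with even kernel has sum zero, so
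$$\mathcal M1_{1234}=\frac1n\big(1_{12|34}+1_{13|24}+1_{14|23}\big)-\frac2n\,1_{1234}.\tag{12}$$
This proves the lemma for $\nu=1$. Assume from now on that $\nu\ge2$.

**Step 2: the coefficients.** Let $g(\sigma)$ be the fraction of tuples with kernel $\sigma$ that satisfy the constraints in (11). Averaging over permutations and applying Möbius inversion gives
$$M_\tau=n^{-\nu}\sum_{\sigma\le\tau,\ \sigma\text{ even}}\operatorname{Mob}(\sigma,\tau)\,g(\sigma).\tag{13}$$

Let $E_\sigma\subseteq\mathbb F_2^{2k}$ be the space of vectors constant on the blocks of $\sigma$. If $\sigma$ is even, then $E_\sigma\subseteq E_\sigma^\perp$. Let $\rho(\sigma)$ be the rank of the dot product on $E_\sigma\times E_\pi$, so that
$$\rho(\sigma)=|\sigma|-\dim(E_\sigma\cap E_\pi^\perp)=|\pi|-\dim(E_\pi\cap E_\sigma^\perp).$$

View a tuple $j$ as $p$ vectors in $\mathbb F_2^{2k}$, one for each bit. The tuple is constant on the blocks of $\sigma$ and satisfies the constraints exactly when all these vectors lie in $E_\sigma\cap E_\pi^\perp$. There are $n^{|\sigma|-\rho(\sigma)}$ such tuples. The number of tuples with kernel $\sigma$ is $(n)_{|\sigma|}\ge n^{|\sigma|}(1-k^2/(2n))$. Therefore
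$$g(\sigma)\le2n^{-\rho(\sigma)}.\tag{14}$$

Call $\sigma$ *separated* if, for any two of its blocks, some vector of $E_\sigma\cap E_\pi^\perp$ takes different values on them. In that case two given blocks receive the same label in exactly a $1/n$ fraction of the solutions. A union bound gives
$$|n^{\rho(\sigma)}g(\sigma)-1|\le k^2/n\qquad\text{for separated }\sigma.\tag{15}$$

Fix an even partition $\tau$ that is not a pairing, and put $\Delta_\tau=|\tau\vee\alpha|-|\pi\vee\alpha|$. Steps 3 to 5 prove that
$$|M_\tau|\le2k^2\,n^{-\max\{\nu,\ \Delta_\tau+1\}}\sum_{\sigma\le\tau,\ \sigma\text{ even}}|\operatorname{Mob}(\sigma,\tau)|.\tag{16}$$

**Step 3: counting dimensions.** The space $\mathcal Z=E_\alpha\cap E_\pi^\perp$ is the binary cycle space of $\Gamma=\Gamma(\pi,\alpha)$. Its dimension is $\nu+|\pi\vee\alpha|$.

For $\sigma\le\tau$ we have $E_\sigma\supseteq E_{\tau\vee\alpha}=E_\tau\cap E_\alpha$. Hence $\rho(\sigma)\ge|\tau\vee\alpha|-\dim(E_\tau\cap\mathcal Z)$, that is,
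$$\nu+\rho(\sigma)\ge\Delta_\tau+\dim\mathcal Z-\dim(E_\tau\cap\mathcal Z).\tag{17}$$
If $\mathcal Z\not\subseteq E_\tau$, then (13), (14) and (17) give (16). In the remaining case, the last factor $1/n$ must come from cancellation.

**Step 4: a distinguished pairing.** Let $\lambda$ be the partition in which $a\sim a'$ when $z_a=z_{a'}$ for all $z\in\mathcal Z$. Its classes are unions of edges, and $\mathcal Z\subseteq E_\tau$ means that $\tau\le\lambda$. We claim that there is a pairing $\pi_0\le\lambda$ with
$$E_{\pi_0}\subseteq E_\pi+E_\lambda.\tag{18}$$

Let $\Lambda$ be a class consisting of $b$ edges. All degrees of $\Gamma$ are even, so every edge lies on a cycle. Any cycle that meets $\Lambda$ contains all of $\Lambda$. In particular, $\Lambda$ lies in one component of $\Gamma$.

Deleting $\Lambda$ imposes one nontrivial linear condition on $\mathcal Z$. By the dimension formula for cycle spaces, that component splits into exactly $b$ pieces. Each piece carries a positive number of half-edges of $\Lambda$, and this number is even because the degrees are even. There are $2b$ half-edges in total, so each piece carries exactly two. Pair these two. Doing this for every class defines $\pi_0$.

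Now let $\Lambda'$ be another class. The coordinates on $\Lambda$ and $\Lambda'$ are distinct nonzero functionals on $\mathcal Z$, so they are linearly independent over $\mathbb F_2$. Thus some element of $\mathcal Z$ contains $\Lambda'$ and avoids $\Lambda$. Decomposing it into simple cycles, we find a simple cycle with the same property. So $\Lambda'$ lies in a single component of $\Gamma-\Lambda$.

The indicator of all half-edges attached to one piece belongs to $E_\pi$. By the previous paragraph, it equals the indicator of that piece's pair plus indicators of whole classes. This proves (18).

**Step 5: cancellation.** Suppose that $\tau\le\lambda$, and let $\sigma\le\tau$ be even. Then $E_\sigma\subseteq E_\sigma^\perp\subseteq E_\lambda^\perp$. By (18),
$$E_\sigma\cap E_\pi^\perp\subseteq(E_\lambda+E_\pi)^\perp\subseteq E_{\pi_0}^\perp=E_{\pi_0}.$$
Hence $g(\sigma)=0$ unless $\sigma\ge\pi_0$.

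For $\pi_0\le\sigma\le\lambda$, we have
$$E_\pi\cap E_{\pi_0}^\perp\subseteq E_\pi\cap E_\sigma^\perp\subseteq E_\pi\cap E_\lambda^\perp\subseteq E_\pi\cap E_{\pi_0}^\perp,\tag{19}$$
where the last inclusion uses $E_\pi\subseteq E_\pi^\perp$ and (18). All these spaces coincide, so $\rho(\sigma)=\rho(\pi_0)$.

Each such $\sigma$ is also separated. Indeed, suppose that coordinates $a$ and $a'$ agree on $E_\sigma\cap E_\pi^\perp$. This space contains $\mathcal Z$, so $a$ and $a'$ lie in one class of $\lambda$, and $e_a+e_{a'}\in E_\lambda^\perp$. By duality, $e_a+e_{a'}=w+w'$ with $w\in E_\pi$ and $w'\in E_\sigma^\perp\subseteq E_\lambda^\perp$. Then $w\in E_\pi\cap E_\lambda^\perp\subseteq E_\sigma^\perp$ by (19). Thus $e_a+e_{a'}\in E_\sigma^\perp$, which means that $a$ and $a'$ lie in the same block of $\sigma$.

By (13) and (15),
$$M_\tau=n^{-\nu-\rho(\pi_0)}\sum_{\pi_0\le\sigma\le\tau}\operatorname{Mob}(\sigma,\tau)(1+\eta_\sigma),\qquad|\eta_\sigma|\le k^2/n.$$
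If the sum is empty, then $M_\tau=0$. Otherwise its leading part vanishes, because $\tau$ is not a pairing and hence $\tau\ne\pi_0$. Since $\nu+\rho(\pi_0)\ge\Delta_\tau$ by (17), we obtain (16).

**Step 6: summation.** As $1\le\bar d\le n$,
$$n^{-\max\{\nu,\Delta_\tau+1\}}\,\bar d^{\,\Delta_\tau}\le\frac1n\Big(\frac{\bar d}n\Big)^{\nu-1}.$$
Summed over $\tau$, the Möbius terms in (16) total at most $\sum_{\sigma\text{ even}}|\sigma|!\le k^{2k}$. Finally, $k\le2\nu\le4^{\nu-1}$ gives
$$k^{2k+2}\le k^{4(\nu-1)}k^6\le(4^6k^4)^{\nu-1}.$$
Combining these three bounds with (16) proves the lemma. ∎

### C.3 Detailed Proof of Theorem 3.3

**Step 1: truncation.** Let $K=(r+2)\log_2n$. By (2) and Lemma 2.3, $\Pr(\zeta^c)\le n^{-2K}$ for both the $r$-round sketch and the Haar sketch. We always have $\|\Delta\|\le n$. On $\zeta$, the Neumann series truncated after $K$ terms has error at most $2^{1-K}$. So for both sketches,
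$$\Phi=\sum_{k<K}(-1)^k\,\mathbb E\Delta^k+O(n^{-r-2}).\tag{20}$$
This error is $O(\theta t(2/n)^{r-1})$. The terms $k=0,1$ agree for the two sketches.

**Step 2: comparing moments.** Take $\alpha$ as in Lemma C.1. Define the *weight* of an expansion $\sum_\tau a_\tau1_\tau$ to be
$$\sum_{\tau\text{ not a pairing}}|a_\tau|\,\bar d^{\,|\tau\vee\alpha|-1}.$$
The Haar moment is obtained from (10) by replacing $U$ with $OU$ and averaging over a Haar matrix $O$. This leaves the contribution of every pairing unchanged. By Lemma C.1, the two $k$-th moments therefore differ in norm by at most twice the weight of any expansion of $\mathcal M^r\mathbb E\,\Xi^{\otimes k}$.

**Step 3: orders $3\le k<K$.** Expand each $Y_i=ne_ie_i^\top-I$ in Lemma A.2. The tensor belonging to $\omega$ becomes a sum of $2^k$ terms $\pm n^\nu1_\pi$, where $\nu=k-|\pi|\le k-|\omega|$. Each $\pi$ is coarser than $\{\{1,2\},\{3,4\},\dots\}$, so $|\pi\vee\alpha|=1$.

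Terms with $\nu=0$ are pairings, and their weight stays zero. By Lemma C.2, every other term has weight at most $2(4^6k^4\bar d)^{\nu-1}$ after one round. By (2), $4^6k^4\bar d\le m\le n$, so each further round multiplies the weight by at most $2/n$.

Since $\omega$ has no singletons, $k-|\omega|-1\ge h$, where $h=\lceil k/2\rceil-1\ge1$. Using the coefficient bound of Lemma A.2, the total weight is at most
$$\Big(\frac2n\Big)^{r-1}\frac2m\,(2k)^k\,(4^6k^4\theta)^h\le\Big(\frac2n\Big)^{r-1}\frac2m\,(4^{10}k^6\theta)^h.$$
Here we used $k\le2h+2$ and $(2k)^2\le64^h$.

By (2), $4^{10}K^6\theta\le1/2$. Hence
$$\sum_{3\le k<K}(4^{10}k^6\theta)^h\le4^{10}\theta\sum_{k\ge3}k^6\,2^{1-h}=O(\theta).$$
All orders $k\ge3$ together contribute $O(\theta t(2/n)^{r-1})$ to $\Phi_r-\Phi_{\rm Haar}$.

**Step 4: order two.** We have $\mathbb E\,\Xi^{\otimes2}=t(n1_{1234}-1_{12|34})$. By (12), the tensor $\mathcal M^r\mathbb E\,\Xi^{\otimes2}$ equals $tn(-2/n)^r1_{1234}$ plus a combination of pairings. Moreover,
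$$\langle1_{1234},\mathcal T\rangle=\sum_jv_j^2\ell_j=u^\top U^\top\operatorname{diag}(\ell)Uu.$$
By Lemma A.3(a), the Haar average of this quantity is $O(\bar d/n)=O(\theta)$. Since $tn(-2/n)^r=-2t(-2/n)^{r-1}$, substitution into (20) proves the theorem. ∎

### C.4 Proof of Corollary 3.4

Lemma A.3(b) and Step 1 above give $\Phi_{\rm Haar}=(\gamma_*+O(n^{-K}))I$, where $\gamma_*\ge1$. By Theorem 3.3,
$$\|\Phi_r/\gamma_*-I\|\le(2+O(\theta))\,t\,(2/n)^{r-1}.$$
For large $c_0$, this implies the two-sided bound of Definition 2.2 with $\epsilon=\frac3m(2/n)^{r-1}$. On $\zeta$, we also have $X^{-1}/\gamma_*\preceq2I$. ∎

## D Proofs of Proposition 3.5 and Theorem 3.6

### D.1 Proof of Proposition 3.5

Let $\mathbb T$ be the group of upper triangular $d\times d$ matrices with positive diagonal. It is solvable, hence amenable as a discrete group. It therefore satisfies Følner's condition [18]: for every finite $\mathcal L\subset\mathbb T$ and every $\eta>0$, there is a finite nonempty $\mathcal F\subset\mathbb T$ with
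$$|L\mathcal F\,\triangle\,\mathcal F|\le\eta|\mathcal F|\qquad\text{for all }L\in\mathcal L.$$

For $U\in\{U_1,U_2\}$, let $X$ and $\zeta$ refer to the unregularized input $U$. On $\zeta$, write $X=L^\top L$ with $L\in\mathbb T$. Then $(X^{-1})_{dd}=L_{dd}^{-2}\in[2/3,2]$.

The sketch has finitely many outcomes, so the possible factors $L$ for the two inputs form a finite set $\mathcal L$. Choose $\mathcal F$ as above. Multiplying $\mathcal F$ by a large scalar preserves Følner's condition, so we may assume that $C\preceq\eta T^\top T$ for all $T\in\mathcal F$. Define
$$h(T)=\min\{T_{dd}^2\,f(T^\top T)_{dd},\ 2\kappa\},\qquad\bar h=\frac1{|\mathcal F|}\sum_{T\in\mathcal F}h(T).$$

Apply the hypothesis to $A=UT$ with $T\in\mathcal F$, and let $\mathcal G$ be the event it provides. We have $\tilde A^\top\tilde A=T^\top XT$ and
$$T_{dd}^2\big((T^\top T+C)^{-1}\big)_{dd}\in[1-\eta,1].$$
So the variable $Z=T_{dd}^2f(T^\top XT)_{dd}$ lies in $[0,\kappa]$ on $\mathcal G$, and $|\mathbb E_{\mathcal G}Z-1|\le\epsilon+\eta$.

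On $\mathcal G\cap\zeta$ we have $L_{dd}^2Z\le3\kappa/2$, so the truncation in $h(LT)$ is inactive. Since $(LT)_{dd}=L_{dd}T_{dd}$, it follows that
$$Z=h(LT)\,(X^{-1})_{dd}\qquad\text{on }\mathcal G\cap\zeta.$$
The right side is at most $4\kappa$ on all of $\zeta$. Hence
$$\big|\mathbb E_\zeta[h(LT)(X^{-1})_{dd}]-1\big|\le\epsilon+\eta+O(\delta+\delta_0).$$

Now average over $T\in\mathcal F$. Neither $X$ nor $\zeta$ depends on $T$, and the average of $h(LT)$ is $\bar h+O(\eta)$ for every $L\in\mathcal L$. Writing $\varphi_i=\varphi(U_i)$, we obtain
$$|\bar h\varphi_i-1|\le\epsilon+O(\eta+\delta+\delta_0),\qquad i=1,2.$$

For every real $a$, we have $\varphi_1-\varphi_2=\varphi_1(1-a\varphi_2)-\varphi_2(1-a\varphi_1)$. Therefore
$$\max_i|1-a\varphi_i|\ge\frac{|\varphi_1-\varphi_2|}{\varphi_1+\varphi_2}.\tag{21}$$
Take $a=\bar h$ and let $\eta\to0$. ∎

### D.2 Proof of Theorem 3.6

Condition (2) implies (1). By Lemma A.3(b) and (9), in both parts $\Phi_{\rm Haar}=\phi I$ with $\phi=1+O(\theta)$.

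**Upper bounds.** Up to the error in Theorem 3.1, the spectrum of $\Phi_{\rm SRHT}$ lies in $[\phi-2t,\ \phi+t^2d^2]$. Up to the error in Theorem 3.3, the spectrum of $\Phi_r$ lies between $\phi$ and $\phi-2t(-2/n)^{r-1}$.

Let $\gamma=1+O(\theta)$ be the midpoint of the relevant interval. It does not depend on $A$. The half-lengths of the intervals are $\frac12t^2d^2+t$ and $t(2/n)^{r-1}$, so $(\gamma\tilde A^\top\tilde A)^{-1}$ has the claimed bias. On $\zeta$, it is at most $4(A^\top A)^{-1}$.

**Lower bound for the SRHT.** Let $U$ have orthonormal columns, with last column $v$. By Theorem 3.1,
$$\varphi(U)=\phi+\sum_jv_j^2\big(t^2(\ell*\ell*\ell)_j-2t\ell_j\big)+O\big(\sqrt\theta\,(\theta^2+1/m)\big).\tag{22}$$
We construct two inputs.

*The input $U_1$.* Its last column is $e_0$. Its other columns are distinct coordinate vectors whose indices have first bit 1. A triple of these $d$ indices sums to zero only if it is $(0,0,0)$ or a rearrangement of $(0,j,j)$. So $(\ell*\ell*\ell)_0=3d-2$, and the sum in (22) equals $-2t+O(\theta t)$.

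*The input $U_2$.* Let $V$ be a subgroup of $\mathbb F_2^p$ of size $d'\in(d/2,d]$, and put $s=\lceil\theta^{-1/2}\rceil$. Choose a set $J$ of $s$ indices, inside $V$ if $s\le d'$. The last column is $v=\mathbf 1_J/\sqrt s$. The other columns are distinct coordinate vectors with indices outside $J$, including all of $V\setminus J$ if $s\le d'$.

For $j\in J$ we have $\ell_j=1/s$ and
$$(\ell*\ell*\ell)_j\ge d'^2-3sd'.$$
Indeed, if $s\le d'$, then $d'^2$ triples in $V^3$ have sum $j$, and at most $3sd'$ of them meet $J$. If $s>d'$, the inequality is trivial. So the sum in (22) is at least
$$t^2d'^2-3sd't^2-2t/s=t^2d'^2-O(\sqrt\theta\,t).$$

Together, the two inputs give
$$\frac{\varphi(U_2)-\varphi(U_1)}{\varphi(U_2)+\varphi(U_1)}\ge\big(1-O(\sqrt\theta)\big)\Big(\frac12t^2d'^2+t\Big).\tag{23}$$
Apply Proposition 3.5, whose error term $O(m^{-3})$ is absorbed. This proves part 1, since $d'>d/2$ always and $d'=d$ when $d$ is a power of two.

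**Lower bound for the permuted SRHT.** For the input $U_1$ above, $\sum_jv_j^2\ell_j=1$. Now let $U_2$ have last column $\mathbf 1_J/\sqrt{|J|}$ with $|J|=n/2$, and let its other columns be coordinate vectors outside $J$. Then $\sum_jv_j^2\ell_j=2/n=O(\theta)$. By Theorem 3.3,
$$\frac{|\varphi(U_2)-\varphi(U_1)|}{\varphi(U_2)+\varphi(U_1)}=\big(1+O(\theta)\big)\,t\,(2/n)^{r-1}.\tag{24}$$
Proposition 3.5 completes the proof, its error term $O(n^{-r-2})$ being absorbed. ∎

## E Proof of Theorem 4.1

Put $z_s=(A^\top A)^{1/2}(\beta_s-\beta^*)$. Then
$$z_{s+1}=\Big(I-\frac\mu q\sum_iX_{s,i}^{-1}\Big)z_s.$$
The sketches remain independent when each is conditioned on its own event $\zeta$. Hence
$$\mathbb E\big[\|z_{s+1}\|^2\mid z_s\big]=\|(I-\mu\Phi)z_s\|^2+\frac{\mu^2}q\,\mathbb E_\zeta\|(X^{-1}-\Phi)z_s\|^2.$$

For part 1, take $\mu=1/\gamma$ with $\gamma$ from Appendix D.2, so that $\|I-\mu\Phi\|=O(\mathcal B)$. For a fixed vector $z$,
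$$\mathbb E_\zeta\|(X^{-1}-\Phi)z\|^2\le\mathbb E_\zeta\|(X^{-1}-I)z\|^2\le4\,\mathbb E_\zeta\|\Delta z\|^2=O(\theta)\|z\|^2.$$
The last bound follows from (7). It extends to the permuted sketch by writing $R=WDO$ and conditioning on $O$. Iterating over $s$ proves part 1.

For part 2, combine (21) for $a=\mu$ with (23) or (24). For one of the inputs $U_1,U_2$, the symmetric matrix $I-\mu\Phi$ has a diagonal entry of modulus $\Omega(\mathcal B)$. It therefore has an eigenvalue of at least that modulus. Let $z_0$ be a corresponding eigenvector. By Jensen's inequality,
$$\mathbb E\|z_N\|^2\ge\|(I-\mu\Phi)^Nz_0\|^2\ge\big(\Omega(\mathcal B^2)\big)^N\|z_0\|^2.$$
This proves part 2. ∎
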